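# Hypergraph Resistance Is Euclidean up to a Constant: Limits on the Expressiveness of $\ell_\infty$ Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypergraph regularizers for semi-supervised learning usually measure the variation of a predictor on a hyperedge with an $\ell_\infty$ norm. One argument for this choice is that every finite metric embeds into $\ell_\infty$, whereas graph Laplacians are tied to Euclidean geometry. We ask whether the distance defined by such a regularizer, its effective resistance, inherits this universality, and we prove that it does not. When the hyperedges carry weighted $\ell_q$ norms with $2\le q\le\infty$, the resistance is within a constant factor of a squared Euclidean distance. It also has padded decompositions with a constant padding parameter. Both constants are independent of the size of the hypergraph, its rank and all weights. Consequently, no such model can represent the geometry of an expander or of a high-dimensional cube. These results cannot be obtained by replacing the hypergraph with a graph: we exhibit $n$-vertex hypergraphs whose resistances no graph approximates within a factor $o(\log n/\log\log n)$.

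## 1. Introduction

A regularizer for semi-supervised learning determines which data points are similar, namely those that a predictor of small energy cannot tell apart. For the Dirichlet energy of a connected graph with Laplacian $\mathbf L$, this notion is measured by the effective resistance

$$R(u,v)=\max_{x\text{ non-constant}}\frac{(x(u)-x(v))^2}{x^T\mathbf Lx}=\big\|\mathbf L^{+/2}(e_u-e_v)\big\|_2^2 .$$

It is a metric (Klein and Randić, 1993), and the second expression shows that it is a squared Euclidean distance. The latter property limits the geometries that a graph model can represent.

**From Graphs to Hypergraphs** Let $G=(V,H)$ be a connected hypergraph on $n$ vertices, and give each hyperedge $h$ a norm $\|\cdot\|_h$ on $\mathbb R^h$. Writing $x_h$ for the restriction of $x$ to $h$, the associated potential (Ameranis et al., 2023) is

$$\mathcal U(x)=\frac12\sum_{h\in H}\min_{c\in\mathbb R}\|x_h-c\mathbf 1\|_h^2. \tag{1}$$

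Hyperedge weights are absorbed into the norms. Multiples of the $\ell_\infty$ norm give the standard potential $\mathcal U_\infty$ of Hein et al. (2013).

Ameranis, DePavia, Orecchia and Tani (2024) introduced a Gaussian-kernel potential, in which $\|y\|_h=\|\mathbf W_hy\|_\infty$ for a positive diagonal matrix $\mathbf W_h$. They found that it outperforms graph methods on high-dimensional data. As a partial explanation, they pointed to the fact that $\ell_\infty$ contains every finite metric isometrically, while $\ell_2$ is the most restrictive of the $\ell_p$ geometries.

**The Problem: Which Geometries Can a Hypergraph Express?** The effective resistance of a hypergraph potential is

$$R(u,v)\stackrel{\text{def}}{=}\max_{x\text{ non-constant}}\frac{(x(u)-x(v))^2}{2\,\mathcal U(x)}. \tag{2}$$

It equals $x(u)-x(v)$ for every solution of the hypergraph Laplacian system $e_u-e_v\in\partial\mathcal U(x)$. The explanation above suggests a precise question.

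*Is every finite metric, up to a constant factor, the resistance of a hypergraph with an $\ell_\infty$-type potential? If not, how far from Euclidean can this resistance be?*

Two observations make universality plausible. First, it holds in the full class of convex 2-homogeneous potentials of Ameranis et al. (2024). For any metric $\rho$, the potential with $2\mathcal U(x)=\max_{i\ne j}(x(i)-x(j))^2/\rho(i,j)$ has $R=\rho$, as the test function $\sqrt{\rho(u,\cdot)}$ shows.

Second, $\mathcal U_\infty$ is far from every quadratic form. Consider one hyperedge of size $k$, and suppose that a quadratic form $Q$ lies between $(\max x-\min x)^2$ and $\kappa$ times this quantity. Averaging over sign vectors gives $4\kappa\ge\sum_iQ(e_i)\ge k$.

**Previous Work** Fujii, Soma and Yoshida (2021) defined resistance for potentials built from submodular cut functions, including $\mathcal U_\infty$, and proved the triangle inequality. Bourgain's (1985) embedding into $\ell_1$ then puts this resistance within a factor $O(\log n)$ of a squared Euclidean distance. The clique expansion gives a factor $O(\max_h|h|)$ (Ameranis et al., 2024, Lemma B.1). These are the best bounds we know of. For padded decompositions of hypergraph resistance, we know only the $O(\log n)$ bound that holds in every metric (Bartal, 1996). The Gaussian-kernel potential lies outside the submodular framework, and its resistance can violate the triangle inequality.

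For graphs, Alev et al. (2018) showed how to delete a small fraction of the edge weight so that every remaining piece has small resistance diameter. Related decompositions are used in Eulerian sparsification (Jambulapati et al., 2025; Peng et al., 2026). Kalman and Krauthgamer (2021) raise embedding questions for $p$-norm analogues of graph resistance.

**Our contributions** We answer the question for a class of norms that includes all weighted $\ell_q$ norms with $2\le q\le\infty$. It covers both $\mathcal U_\infty$ and the Gaussian-kernel potential.

- The resistance is within a universal constant factor of a squared Euclidean distance (Theorem 3.1). This removes the dependence on both $n$ and the rank.
- It is within a factor $32$ of a metric (Lemma 2.4), and this metric has padded decompositions with a universal padding parameter (Theorem 3.2).
- Universality fails in a strong sense. If the edges of an expander have resistance at most $1$, then most of its vertices lie within constant resistance of one another (Corollary 5.1).
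- Hypergraphs are nevertheless more expressive than graphs. Approximating their resistances by those of a graph can require distortion $\Omega(\log n/\log\log n)$, even if extra vertices are allowed (Theorem 5.2).

The upper bounds use no linearity, random walk or comparison principle. Their main tool is one inequality for splitting a function into pieces with disjoint supports (Lemma 2.3).

**Paper organization** Section 2 sets up the potentials, and Section 3 states the main theorems. Section 4 describes the construction behind them, and Section 5 treats expressiveness. Notation and cited facts are collected in Section A of the Supplementary Material, and full proofs in Section B.

## 2. Admissible Hypergraph Potentials

Absolute values and maxima of vectors are taken coordinatewise.

**Definition 2.1.** A norm is *admissible* if $|y|\le|z|$ implies $\|y\|\le\|z\|$, and if for all $y,z$,

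$$\big\|\max(|y|,|z|)\big\|^2\le\|y\|^2+\|z\|^2. \tag{3}$$

A potential of the form (1) is admissible if all its norms are.

Every weighted $\ell_q$ norm with $2\le q\le\infty$ is admissible, because $\|\max(|y|,|z|)\|$ is at most the $\ell_q$ norm of the pair $(\|y\|,\|z\|)$. Different hyperedges may use different exponents. From now on, $\mathcal U$ is admissible.

**Hyperedge centers** We treat the minimizing constants in (1) as values at new vertices. Let $X$ consist of $V$ and one center $c_h$ for each hyperedge. For $x\in\mathbb R^X$, put

$$N_h(x)=\|x_h-x(c_h)\mathbf 1\|_h,\qquad \mathcal E(x)=\sum_hN_h(x)^2 .$$

We call $\mathcal E(x)$ the energy of $x$. Minimizing it over the values at the centers gives $2\mathcal U$. Replacing $2\mathcal U$ by $\mathcal E$ in (2) therefore extends $R$ to $X$ without changing it on $V$.

**Lemma 2.2.** *The following hold.*

1. *(Continuity) We have $(x(u)-x(v))^2\le R(u,v)\,\mathcal E(x)$, and $\sqrt R$ is a metric on $X$.*
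2. *(Contraction) If $\phi:\mathbb R\to\mathbb R$ is 1-Lipschitz, then $N_h(\phi\circ x)\le N_h(x)$.*
3. *(Maxima and minima) Both $N_h(\max_jx_j)^2$ and $N_h(\min_jx_j)^2$ are at most $\sum_jN_h(x_j)^2$.*
4. *(Separators) For $u\ne v$ there is $f_{uv}:X\to[0,1]$ with $f_{uv}(u)=1$, $f_{uv}(v)=0$ and $\mathcal E(f_{uv})=1/R(u,v)$.*

**Splitting a function** A large hyperedge can meet many pieces of a function. The next lemma shows that the energy of the function is still charged only a constant number of times.

**Lemma 2.3.** *Let $x\in\mathbb R^X$, let $F_1,\dots,F_k:X\to[0,1]$, and let $\phi_1,\dots,\phi_k:\mathbb R\to[0,1]$ be 1-Lipschitz. Define*

$$z_j=(\phi_j\circ x)\cdot\Big(F_j-\max_{i\ne j}F_i\Big)_+ .$$

*Then $\sum_j\mathcal E(z_j)\le2\,\mathcal E(x)+12\sum_j\mathcal E(F_j)$.*

**An approximate triangle inequality** On a single hyperedge $\{1,2,3\}$ with norm $\max(|y_1|,10|y_2|,|y_3|)$, we have $R(1,3)=4$ and $R(1,2)=R(2,3)=1.21$. So $R$ need not be a metric. However, the violations do not accumulate along a path. Let $d(u,v)$ be the minimum of $\sum_iR(u_{i-1},u_i)$ over all sequences $u=u_0,\dots,u_m=v$ in $X$.

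**Lemma 2.4.** *The metric $d$ satisfies $d\le R\le32\,d$.*

## 3. The Geometry of Hypergraph Resistance

Our first theorem recovers the Euclidean representation of graph resistance, up to a constant.

**Theorem 3.1.** *There is a universal constant $C$ such that every connected hypergraph with an admissible potential has a map $\psi:V\to\mathbb R^n$ with*

$$R(u,v)\le\|\psi(u)-\psi(v)\|_2^2\le C\cdot R(u,v)\qquad\text{for all }u,v\in V.$$

A quadratic model may thus lose a factor proportional to the rank in approximating the potential, but it needs only a constant factor to approximate all pairwise resistances.

We derive Theorem 3.1 from a structural result. A partition *splits* a set if no single part contains that set.

**Theorem 3.2.** *There is a universal constant $\beta\ge1$ with the following property. For every connected hypergraph with an admissible potential and every $\Delta>0$, there is a random partition of $X$ such that:*

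1. *any two points in the same part have resistance at most $\Delta$;*
2. *for all $u\in X$ and $t\ge0$, the ball $\{v:d(u,v)\le t\}$ is split with probability at most $\beta t/\Delta$.*

Since $d\le R$, the second property also holds for resistance balls. A constant padding parameter is best known as a property of planar metrics (Klein, Plotkin and Rao, 1993). Here it holds with no assumption on the structure of the hypergraph. Combined with Fact A.1, it also puts $R$ itself, without a square root, within a factor $O(\sqrt{\log n})$ of a Euclidean metric.

## 4. Separated Families of Bounded Sets

Throughout, we fix the constants

$$A=10^5,\qquad\sigma_1=200,\qquad K=4A\sigma_1,\qquad\sigma_2=8K,\qquad\Lambda=4A\sigma_2 .$$

Theorem 3.2 follows by minimax duality from a deterministic statement.

**Theorem 4.1.** *For every $r>0$ and every measure $\mu$ on $X$, there is a family of subsets of $X$ such that:*

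1. *each member has resistance diameter at most $\Lambda r$;*
2. *points in different members have resistance greater than $r$;*
3. *the union of the members has measure at least $\mu(X)/32$.*

### 4.1. Sketch of Proof of Theorem 4.1

Separating $u$ from one distant point takes little energy. Separating it from all distant points at once may take much more, as happens at the root of a binary tree. We first pass to sets in which this obstacle is absent.

Call $S\subseteq X$ *$\sigma$-thin* if every $u\in S$ has a *cutoff* $\chi:X\to[0,1]$ with

$$\chi(u)=1,\qquad\mathcal E(\chi)\le2/\sigma,\qquad\chi(v)=0\ \text{ for all }v\in S\text{ with }R(u,v)\ge A\sigma .$$

Subsets of a $\sigma$-thin set are $\sigma$-thin.

**Lemma 4.2.** *For every $\sigma>0$, the set $X$ can be partitioned into $\sigma$-thin sets, colored with two colors, so that points in different sets of the same color have resistance at least $\sigma$.*

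The sets are the levels of a height function. It counts nested low-energy functions between a point and a root, in the spirit of the nested cutsets of Nash-Williams (1959). If the innermost function for one point were positive at many distant points of the same level, Lemma 2.3 would increase the height of one of them.

Within a thin set, a function of low energy can vary quickly at only a few well-separated places.

**Lemma 4.3.** *Let $S$ be $\sigma_1$-thin. Let $a_1,b_1,\dots,a_k,b_k\in S$ satisfy $R(a_j,b_j)\le1$ for all $j$, and $R(a_i,a_j)\ge K$ for $i\ne j$. If $|x(a_j)-x(b_j)|\ge t>0$ for all $j$, then $k\le4\,\mathcal E(x)/t^2$.*

We apply this to a cutoff around the heaviest ball of radius $K$. No place where the cutoff varies quickly can carry more mass than that ball. It follows that some level set has a light neighborhood.

**Lemma 4.4.** *Let $S$ be both $\sigma_1$-thin and $\sigma_2$-thin, with $\mu(S)>0$. For $Y\subseteq S$, let $Y^+$ be the set of points of $S$ at resistance at most $1$ from some point of $Y$. Then some $Y\subseteq S$ of resistance diameter at most $\Lambda$ satisfies $\mu(Y)>0$ and $\mu(Y^+)\le8\mu(Y)$.*

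Repeatedly selecting $Y$ and deleting $Y^+$ gives Theorem 4.1. This last step is standard in coarse geometry, where the conclusion is called metric sparsification (Chen et al., 2008; Brodzki et al., 2013).

## 5. The Expressiveness of Hypergraph Models

Suppose that a model should treat the edges of a given similarity graph as close pairs. The next result applies however the hypergraph is built, and it allows any number of auxiliary vertices.

**Corollary 5.1.** *Let $\Gamma$ be a graph on a subset of $V$, and suppose that the average of $R(u,v)$ over the edges of $\Gamma$ is at most $1$.*

1. *If $\Gamma$ is regular with conductance $\varphi>0$, then a set containing more than half of its vertices has resistance diameter at most $2\beta/\varphi$.*
2. *If $\Gamma$ is the cube $\{0,1\}^k$ and $0<\epsilon<1$, then a set of at least $2^{(1-\epsilon)k}$ of its vertices has resistance diameter at most $\beta/\epsilon$.*

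A bounded-degree expander or a cube on $m$ points therefore has pairs at graph distance $\Omega(\log m)$ and resistance $O(1)$. So neither family can be represented, even after applying a fixed unbounded increasing function to its distances.

One might now suspect that every hypergraph resistance is close to a graph resistance. A single large hyperedge is enough to rule this out.

**Theorem 5.2.** *For every integer $\alpha\ge2$, there is a hypergraph with potential $\mathcal U_\infty$ on $n=\alpha^{O(\alpha)}$ vertices with the following property. No connected weighted graph on a superset of $V$ has a resistance $R'$ satisfying $2R\le R'\le\alpha R$ on $V$.*

Graph weights can be rescaled, so every graph incurs distortion greater than $\alpha/2=\Omega(\log n/\log\log n)$.

## 6. Conclusion and Open Problems

The metric universality of $\ell_\infty$ does not carry over to the resistances of $\ell_\infty$ hypergraph potentials, with or without vertex weights. This concerns pairwise distances and does not dispute the empirical gains of these potentials. Our constants are large, and we make no claim about the time needed to sample the partitions.

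**Smaller Exponents** Condition (3) fails for $\ell_q$ with $q<2$. We do not know whether Theorems 3.1 and 3.2 hold for these norms, or for all symmetric submodular cut functions.

**Embeddings into $\ell_1$** Kirchhoff's spanning-forest formula writes graph resistance as a nonnegative combination of cut metrics. A constant-factor analogue for hypergraphs would strengthen Theorem 3.1.

**Approximation by Graphs** Is every admissible resistance within a polylogarithmic factor of a graph resistance?

# Supplementary Material

## A. Notation and mathematical preliminaries

We write $t_+=\max(t,0)$ and $\operatorname{supp}x=\{v:x(v)\ne0\}$. The maximum of an empty family of nonnegative functions is $0$. The resistance diameter of $Y$ is $\max_{u,v\in Y}R(u,v)$. The conductance of a regular graph is the minimum of $|\partial U|/\operatorname{vol}(U)$ over nonempty sets $U$ containing at most half of the vertices.

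Multiplying every hyperedge norm by $\sqrt\sigma$ preserves admissibility, multiplies $\mathcal E$ by $\sigma$ and divides $R$ by $\sigma$. We use this to normalize scales.

**Fact A.1** (Krauthgamer et al., 2005). Suppose that, for every $\Delta$, an $n$-point metric has a random partition into sets of diameter at most $\Delta$ that splits each ball of radius $\Delta/\gamma$ with probability at most $1/2$. Then it embeds into $\ell_2$ with distortion $O(\sqrt{\gamma\log n})$.

**Fact A.2** (Harper, 1964). A set $P$ of vertices of a cube spans at most $\frac12|P|\log_2|P|$ edges.

**Fact A.3** (electrical networks; see Lyons and Peres, 2016). Consider a connected graph on $m$ vertices with edge weights $w$ and resistance $R'$.

1. (Foster's theorem) $\sum_{\{a,b\}}w_{ab}R'(a,b)=m-1$.
2. The Schur complement onto a vertex subset is a weighted graph with the same resistances. Restricting a function to it does not increase the Dirichlet energy.
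3. The voltage $g$ of a unit current from $y$ to $o$ has Dirichlet energy $R'(o,y)$, and
$$g(y)-g(v)=\tfrac12\big(R'(y,v)+R'(o,y)-R'(o,v)\big)\le R'(y,v).$$

## B. Deferred proofs

### B.1. Deferred proofs from Section 2

*Proof of Lemma 2.2.* The function $\sqrt{\mathcal E}$ is a seminorm. By connectivity, it vanishes only on constants. The quantity $\sqrt{R(u,v)}$ is the dual norm of $e_u-e_v$, which gives item 1. Item 2 follows from the monotonicity of the norms.

For item 3, let $y$ be $\max_jx_j$ or $\min_jx_j$. Then $|y(v)-y(c_h)|\le\max_j|x_j(v)-x_j(c_h)|$. Apply monotonicity, and then (3) repeatedly.

For item 4, shift and scale a maximizer in the definition of $R(u,v)$ so that it equals $1$ at $u$ and $0$ at $v$. Then truncate it to $[0,1]$. By item 2 the energy does not increase, and by item 1 it cannot fall below $1/R(u,v)$. □

*Proof of Lemma 2.3.* Let $G_j=(F_j-\max_{i\ne j}F_i)_+$. Fix a hyperedge $h$, and write $c=c_h$, $N=N_h$ and $\Sigma=\sum_jN(F_j)^2$. Renumber the functions so that $F_1(c)\ge\dots\ge F_k(c)$.

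For $j\ge2$ we have $G_j(c)=0$. Since $F_j(c)\le F_{j-1}(c)$, every $v\in h$ satisfies

$$0\le G_j(v)\le(F_j(v)-F_{j-1}(v))_+\le|F_j(v)-F_j(c)|+|F_{j-1}(v)-F_{j-1}(c)| .$$

Hence $N(G_j)\le N(F_j)+N(F_{j-1})$, and so $\sum_{j\ge2}N(G_j)^2\le4\Sigma$. For $j=1$, items 2 and 3 of Lemma 2.2 give

$$N(G_1)^2\le2N(F_1)^2+2N\big(\max_{i\ge2}F_i\big)^2\le2\Sigma .$$

Thus $\sum_jN(G_j)^2\le6\Sigma$.

Now write $x_j=\phi_j\circ x$. We have

$$z_j(v)-z_j(c)=G_j(c)\big(x_j(v)-x_j(c)\big)+x_j(v)\big(G_j(v)-G_j(c)\big).$$

As $0\le x_j\le1$, this gives $N(z_j)\le G_j(c)N(x)+N(G_j)$. Among the numbers $G_j(c)$, only $G_1(c)\le1$ can be nonzero. Therefore $\sum_jN(z_j)^2\le2N(x)^2+12\Sigma$. Summing over $h$ proves the lemma. □

*Proof of Lemma 2.4.* The bound $d\le R$ is immediate. For the other bound, fix a sequence $u_0,\dots,u_m$ with $u_0\ne u_m$. Let $x=f_{u_mu_0}$ and $E=\mathcal E(x)=1/R(u_0,u_m)$. Let $\nu$ be the measure on $\mathbb R$ that places mass $N_h(x)^2$ at $x(c_h)$ for each $h$. Its total mass is $E$.

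We use the Hardy–Littlewood covering argument. Call an open interval $J$ *heavy* if $\nu(J)>4E|J|$, and call $t\in[0,1]$ *good* if it lies in no heavy interval. Any compact set of points that are not good is covered by finitely many heavy intervals. In a minimal such cover, no point lies in three intervals, so their total length is at most $2E/(4E)$. Hence the good points have Lebesgue measure at least $1/2$.

Let $I_i$ be the closed interval with endpoints $x(u_{i-1})$ and $x(u_i)$. These intervals cover $[0,1]$. Suppose that $I_i$ has length $\ell>0$ and contains a good point $t$, and let $\phi$ be the projection of $\mathbb R$ onto $I_i$. If $s$ is at distance $\delta$ from $I_i$, then for every $s'$,

$$|\phi(s')-\phi(s)|\le\min\{\ell,(|s'-s|-\delta)_+\}\le\frac{\ell}{\ell+\delta}\,|s'-s| .$$

Moreover, $\ell+\delta\ge|s-t|$. Applying this with $s=x(c_h)$ for each $h$ gives

$$\mathcal E(\phi\circ x)\le\int\min\Big\{1,\frac{\ell^2}{(s-t)^2}\Big\}\,d\nu(s)=\int_0^1\nu\Big\{s:|s-t|<\frac{\ell}{\sqrt\lambda}\Big\}\,d\lambda\le\int_0^1\frac{8E\ell}{\sqrt\lambda}\,d\lambda=16E\ell .$$

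Item 1 of Lemma 2.2 now yields $\ell^2\le16E\ell\cdot R(u_{i-1},u_i)$, that is, $\ell\le16E\cdot R(u_{i-1},u_i)$. The intervals containing good points have total length at least $1/2$. Hence $1/2\le16E\sum_iR(u_{i-1},u_i)$, as required. □

### B.2. Deferred proofs from Section 3

These proofs use Theorem 4.1, which is proved independently in Section B.3.

*Proof of Theorem 3.2.* Set $r=\Delta/(64\Lambda)$ and $s=r/128$. Only finitely many families satisfy items 1 and 2 of Theorem 4.1. By item 3 and the minimax theorem, some distribution over these families covers each point with probability at least $1/32$. By Lemma 2.4, different members of a family are at $d$-distance greater than $4s$.

Proceed in independent rounds. In each round, draw a family from this distribution and an independent uniform $\theta\in[0,s]$. The closed $\theta$-neighborhoods of the members in the metric $d$ are disjoint. The still unassigned points of each neighborhood form a new part.

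Almost surely, every point is eventually assigned. Each part has $d$-diameter at most $\Lambda r+2s\le2\Lambda r$, and hence resistance diameter at most $\Delta$.

Let $B$ be a $d$-ball of radius $t\le s$. In a given round it meets at most one neighborhood, because $2s+2t\le4s$. It meets one with probability at least $1/32$. The distance to the union of the family varies by at most $2t$ on $B$. So the probability that $B$ meets a neighborhood without being contained in it is at most $2t/s$.

The ball is split only if this happens in the first round in which it meets a neighborhood. That event has probability at most $64t/s$. For $t>s$ the same bound holds trivially. We may therefore take $\beta=64\Delta/s=2^{19}\Lambda$. □

*Proof of Theorem 3.1.* We use the standard passage from padded partitions to embeddings (Assouad, 1983; Rao, 1999; Lee, Mendel and Naor, 2005).

For $k\in\mathbb Z$, let $P_k$ be the partition of Theorem 3.2 with $\Delta=2^k$, and let $P_k(u)$ be the part containing $u$. Give each part an independent uniform bit $\xi$, and set

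$$g_k(u)=\xi_{P_k(u)}\cdot\min\{d(u,X\setminus P_k(u)),\,2^k\},$$

where $d(u,\emptyset)=\infty$. Then $|g_k(u)-g_k(v)|\le\min\{d(u,v),2^k\}$. Within a part this follows from the triangle inequality. For points in different parts, both values lie between $0$ and the stated bound. Consequently,

$$Q(u,v)\stackrel{\text{def}}{=}\sum_{k\in\mathbb Z}2^{-k}\,\mathbb E\big(g_k(u)-g_k(v)\big)^2\le4\,d(u,v).$$

Fix $o\in V$. The function $Q$ is the squared distance induced by the Hilbert-space-valued map $u\mapsto\big(2^{-k/2}(g_k(u)-g_k(o))\big)_k$.

For $u\ne v$, choose $k$ with $2^k<d(u,v)\le2^{k+1}$. The two points lie in different parts of $P_k$. With probability at least $1/2$, the ball of radius $2^k/(2\beta)$ around $u$ is not split. Given the partition, the bits of $u$ and $v$ are $1$ and $0$ respectively with probability $1/4$. Hence

$$Q(u,v)\ge2^{-k}\cdot\frac18\cdot\frac{4^k}{4\beta^2}\ge\frac{d(u,v)}{64\beta^2}.$$

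The images of $V$ span at most $n$ dimensions. Rescaling the map and applying Lemma 2.4 completes the proof. □

### B.3. Deferred proofs from Section 4

*Proof of Lemma 4.2.* By scaling, assume $\sigma=1$. Write $u\sim v$ if no set $U\subseteq X$ with $\mathcal E(\mathbf 1_U)\le1$ contains exactly one of $u,v$. This is an equivalence relation, and inequivalent points have resistance at least $1$. It therefore suffices to partition and color one equivalence class. Fix a root $o$ in it.

**Heights.** A *chain* for a point $u$ of the class is a sequence $y_1,\dots,y_m:X\to[0,1]$ such that

$$\mathcal E(y_i)\le1,\qquad y_i(o)=0,\qquad y_i(u)=1,\qquad y_i=1\text{ on }\operatorname{supp}y_{i+1}\ \ (i<m).$$

Since $u\sim o$, no $y_i$ is the indicator of a set. The supports therefore decrease strictly, and the maximum length $\tau(u)\ge0$ of a chain for $u$ is finite.

Chains can be produced by slicing. Suppose that $z:X\to[0,1]$ has $z(o)=0$, $z(u)=1$ and $\mathcal E(z)\le1/p^2$ for a positive integer $p$. Then the functions $\min\{1,(pz-i+1)_+\}$, for $i=1,\dots,p$, form a chain for $u$ supported in $\operatorname{supp}z$.

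Our sets are the level sets of $\tau$, colored by parity. Suppose that $R(u,v)<1$ and that $y_1,\dots,y_m$ is a nonempty chain for $u$. Then $y_m(v)>0$, so $y_1,\dots,y_{m-1}$ is a chain for $v$. By symmetry, $|\tau(u)-\tau(v)|\le1$. This proves the claim about colors.

It remains to find a cutoff at each point $u$ of a level set $S=\{\tau=m\}$. If $m\le1$, slicing with $p=2$ shows that $R(o,v)<4$ for all $v\in S$. Then $S$ has resistance diameter less than $16$, and $\chi\equiv1$ is a cutoff. So assume $m\ge2$, fix a chain $y_1,\dots,y_m$ for $u$, and put

$$W=S\cap\operatorname{supp}y_m,\qquad a=10^4 .$$

**The set $W$ contains no 36 points with pairwise resistances at least $a$.** Suppose that $v_1,\dots,v_{36}$ are such points. The function $F_j=\min_{i\ne j}f_{v_jv_i}$ equals $1$ at $v_j$, vanishes at the other $v_i$, and has energy at most $36/a$.

Apply Lemma 2.3 with $x=y_{m-1}$ and with every $\phi_j$ equal to the projection onto $[0,1]$. Since $y_{m-1}=1$ on $W$, each $z_j$ equals $1$ at $v_j$. Each $z_j$ is also supported in $\operatorname{supp}y_{m-1}$. By averaging, some $j$ satisfies

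$$\mathcal E(z_j)\le\frac2{36}+\frac{12\cdot36}{a}<\frac19 .$$

Appending the three slices of $z_j$ to $y_1,\dots,y_{m-2}$ gives a chain of length $m+1$ for $v_j$. This contradicts $\tau(v_j)=m$.

**The cutoff.** Let $T$ be a maximal subset of $W$ with pairwise resistances at least $a$. Then $|T|\le35$, and every point of $W$ has resistance less than $a$ to some point of $T$.

For each $t\in T$ with $R(u,t)\ge4a$, define $g_t=(2f_{ut}-1)_+$. This function equals $1$ at $u$ and has energy at most $1/a$. It vanishes at every $v$ with $R(t,v)<a$, because there $f_{ut}(v)\le\sqrt{a/(4a)}=1/2$.

Let $\chi$ be the minimum of $y_m$ and all these $g_t$. Then $\chi(u)=1$ and $\mathcal E(\chi)\le1+35/a\le2$. If $v\in S$ and $\chi(v)>0$, then $v\in W$, and $R(t,v)<a$ for some $t\in T$ with $R(u,t)<4a$. Since $\sqrt R$ is a metric, $R(u,v)<9a<A$. Thus $\chi$ is a cutoff. □

*Proof of Lemma 4.3.* Let $\chi_j$ be a cutoff at $a_j$ for the scale $\sigma_1$, and put $F_j=\min\{1,2\chi_j\}$. Then $\mathcal E(F_j)\le8/\sigma_1$.

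Since $\chi_j(b_j)\ge1-\sqrt{2/\sigma_1}\ge1/2$, the function $F_j$ equals $1$ at $a_j$ and $b_j$. For $i\ne j$, both $a_i$ and $b_i$ have resistance at least $(\sqrt K-1)^2\ge A\sigma_1$ to $a_j$. So $F_j$ vanishes at these points.

Apply Lemma 2.3 to $x/t$, with

$$\phi_j(s)=\min\{1,(s-s_j)_+\},\qquad s_j=\min\{x(a_j),x(b_j)\}/t .$$

Each $z_j$ takes the values $0$ and $1$ on the pair $\{a_j,b_j\}$, so $\mathcal E(z_j)\ge1$. Therefore

$$k\le\frac{2\mathcal E(x)}{t^2}+\frac{96k}{\sigma_1}\le\frac{2\mathcal E(x)}{t^2}+\frac k2 ,$$

and the claim follows. □

*Proof of Lemma 4.4.* All integrals against $\mu$ are over $S$. Choose $u\in S$ maximizing the measure of the ball $\{v\in S:R(u,v)<K\}$, and call this measure $M>0$.

Let $\chi$ be a cutoff at $u$ for the scale $\sigma_2$. Its energy is at most $1/(4K)$, so $\chi\ge1/2$ on the chosen ball. Hence

$$\int\chi^3\,d\mu\ge M/8 .$$

For $v\in S$, define

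$$\omega(v)=\max\{|\chi(v)-\chi(v')|:v'\in S,\ R(v,v')\le1\}\in[0,1].$$

Fix $t>0$, and take a maximal subset of $\{\omega\ge t\}$ with pairwise resistances at least $K$. By Lemma 4.3 it has at most $1/(Kt^2)$ points. The open resistance balls of radius $K$ around these points cover $\{\omega\ge t\}$, and each has measure at most $M$ in $S$. Thus $\mu\{\omega\ge t\}\le M/(Kt^2)$, and

$$\int\omega^3\,d\mu=\int_0^13t^2\,\mu\{\omega\ge t\}\,dt\le\frac{3M}{K}\le\int\chi^3\,d\mu .$$

By Minkowski's inequality, $\int(\chi+\omega)^3d\mu\le8\int\chi^3d\mu$.

For $t>0$, let $Y_t=\{v\in S:\chi(v)>t\}$. Since $Y_t^+\subseteq\{\chi+\omega>t\}$, we obtain

$$\int_0^\infty3t^2\big(8\mu(Y_t)-\mu(Y_t^+)\big)\,dt\ge0 .$$

The integrand is nonpositive whenever $\mu(Y_t)=0$, and $\mu(Y_t)>0$ for all $t<1/2$. So some $t>0$ has both $\mu(Y_t)>0$ and $\mu(Y_t^+)\le8\mu(Y_t)$.

Every point of $Y_t$ has resistance less than $A\sigma_2$ to $u$. The resistance diameter of $Y_t$ is therefore at most $4A\sigma_2=\Lambda$. □

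*Proof of Theorem 4.1.* By scaling, assume $r=1$. Apply Lemma 4.2 with $\sigma_1$ and with $\sigma_2$, and take the common refinement of the two partitions. Its cells are thin at both scales, and each cell carries one of four pairs of colors. Points in different cells with the same pair have resistance at least $\sigma_1>1$. Keep the cells of one pair whose total measure is at least $\mu(X)/4$.

In each kept cell $S$ of positive measure, select a set $Y$ by Lemma 4.4 and delete $Y^+$. The remainder is still thin at both scales, so we can repeat until it has measure zero. The selected sets have resistance diameter at most $\Lambda$, and points in different selected sets have resistance greater than $1$. Their total measure is at least $\mu(S)/8$. Taking the selected sets of all kept cells proves the theorem. □

### B.4. Deferred proofs from Section 5

*Proof of Corollary 5.1.* The partition of Theorem 3.2 separates $u$ from $v$ with probability at most $\beta R(u,v)/\Delta$. So some outcome cuts at most a $\beta/\Delta$ fraction of the edges of $\Gamma$. Restrict this outcome to the vertices of $\Gamma$.

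For item 1, take $\Delta=2\beta/\varphi$. If no part contained more than half of the vertices, at least a $\varphi$ fraction of the edges would be cut. This is a contradiction.

For item 2, take $\Delta=\beta/\epsilon$. At least $(1-\epsilon)k2^{k-1}$ edges are uncut. By Fact A.2, their number is at most $2^{k-1}\log_2|P|$, where $P$ is a largest part. Hence $|P|\ge2^{(1-\epsilon)k}$. □

*Proof of Theorem 5.2.* Let $D=32\alpha^2$ and $k=128\alpha^2D+1$. Take the complete $k$-ary tree of depth $2\alpha+1$ with root $o$, and call its vertices *branch vertices*. Subdivide each edge into $D$ edges. Let $V$ be the resulting vertex set and $d_T$ the tree distance. Then $|V|=\alpha^{O(\alpha)}$.

The hyperedges are the tree edges and $V$ itself, weighted so that

$$2\,\mathcal U_\infty(x)=\sum_{\text{tree edges }ab}(x(a)-x(b))^2+\frac1D\big(\max x-\min x\big)^2 .$$

Subject to $x(u)=1$ and $x(v)=0$, the voltage of the tree minimizes both terms. Hence $1/R(u,v)=1/d_T(u,v)+1/D$. With $\bar d=\min\{d_T,D\}$, this gives $\bar d/2\le R\le\bar d$. A graph with $2R\le R'\le\alpha R$ would therefore satisfy

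$$\bar d\le R'\le\alpha\bar d\qquad\text{on }V. \tag{4}$$

We claim that every non-leaf branch vertex $y$ then has a child $z$ in the unsubdivided tree with

$$R'(o,z)\ge R'(o,y)+D/2 .$$

Applying the claim $2\alpha+1$ times gives a vertex at resistance greater than $\alpha D$ from $o$. This contradicts (4), so it remains to prove the claim.

Suppose that the claim fails at $y$, and let $g$ be the voltage of a unit current from $y$ to $o$ in the graph. (If $y=o$, then $g=0$.) By item 3 of Fact A.3 and (4), $g$ has energy at most $\alpha D$, and $g(y)-g(z)>D/4$ for each of the $k$ children $z$.

Over the first $4\alpha$ tree edges from $y$ toward $z$, the net drop of $g$ is at most $4\alpha^2=D/8$. Some later tree edge on this path therefore has a drop greater than $1/8$. This gives pairs $\{a_j,b_j\}$, for $j=1,\dots,k$, with

$$|g(a_j)-g(b_j)|>1/8,\qquad R'(a_j,b_j)\le\alpha .$$

Vertices in different pairs are at tree distance at least $8\alpha$. Since $8\alpha\le D$, (4) shows that their resistance $R'$ is at least $8\alpha$.

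Let $w$ be the edge weights of the Schur complement onto these $2k$ vertices. By Foster's theorem, the edges joining different pairs have total weight at most $2k/(8\alpha)$. Testing with the indicator of $a_j$ shows that its weighted degree is at least $1/R'(a_j,b_j)\ge1/\alpha$. The sum of these degrees counts each edge between different pairs at most twice, so

$$\sum_jw_{a_jb_j}\ge\frac k\alpha-2\cdot\frac{2k}{8\alpha}=\frac k{2\alpha}.$$

By item 2 of Fact A.3, the energy of $g$ is at least $k/(128\alpha)>\alpha D$. This contradiction proves the claim. □
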